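# On the Limits of Verifying Relative Security

Claude

*Autonomous unpublished manuscript*

### Exact Complexity and an Independent Verdict for Finite-State LLM Agents

**Abstract.** Relative security accepts an LLM agent if a reference agent that ignores prompt injections can reproduce each of its leaks. Its uniform variant also requires the reference's input to depend on the attack alone. Dongol establishes both properties by simulation methods, introduced in part because unwinding is incomplete. We determine exactly how hard the two properties are for finite-state agents, and so bound how far such methods can be improved.

On finite runs both properties are $\Pi^0_1$-complete. On possibly infinite runs both are $\Pi^1_2$-complete, with one exception: uniform relative security against the event-level attacker is $\Pi^1_3$-complete. The lower bounds use one injected call, carrying one bit, under a monitor that allows everything. We construct a finite-state agent that, at the event level on possibly infinite runs, is relatively secure, and is uniformly so if and only if every real number is constructible. If ZFC is consistent, it cannot settle this verdict. We also construct a relatively secure looping agent whose matching reference runs cannot be chosen by any Borel function.

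## 1 Introduction

An LLM agent that reads an attacker's email may obey an instruction in it and disclose the user's data. Some disclosure is part of the agent's task, so Dongol [7] judges the agent against a *reference agent*, which has the same plan and monitor but obeys no injection. The agent is *relatively secure* if any two secrets that an attack tells apart can also be told apart through the reference. The reference's input may be tailored to the two secrets, so an equality test can justify disclosing a whole password. *Uniform relative security* [7, §4] closes this gap by asking for one reference input per attack.

Each property is stated for two attackers. The *event-level* attacker sees the agent's messages, and the *step-level* attacker also sees its steps. Each is stated on finite runs and, for conversational loops, on possibly infinite runs. There are thus eight kinds of verdict.

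***Proof methods.*** The fence theorems of [7] apply when the monitor denies every injected call. When a call gets through, a proof must find reference runs that account for it. Unwinding [6, 9] does this step by step. Dongol shows that it fails for two secure agents and adds block and stuttering simulation to handle them.

It is natural to ask whether further methods could complete the list, at least for finite-state agents. For synchronous $\forall^*\exists^*$ hyperproperties of finite systems they can: a strategy with finitely many $\omega$-regular prophecies always suffices [2]. We show that relative security behaves very differently, although every lower bound below uses one fixed, very simple attack.

***Contributions.*** Our main result classifies all eight verdicts.

**Theorem 1.1 (Classification).** *For finite agents (Definition 3.1), each problem below is complete for the stated class under computable many-one reductions.*

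| | Finite runs, either level | Possibly infinite runs, step level | Possibly infinite runs, event level |
|---|---|---|---|
| Relative security | $\Pi^0_1$ | $\Pi^1_2$ | $\Pi^1_2$ |
| Uniform relative security | $\Pi^0_1$ | $\Pi^1_2$ | $\Pi^1_3$ |

*The lower bounds hold for the fixed monitor, parser and oracle of §2.2.*

The upper bounds are in §4 and the lower bounds in §5. The proof yields the following.

1. A *covering lemma*, which shows that uniformity alone forces the reference's input to be a correct computation of a counter machine, although neither agent has a counter (§5.2).
2. A gap between the two attackers. The level $\Pi^1_3$ requires an agent that can read secrets for ever without interacting. For all other agents the problem is in $\Pi^1_2$ (§4).
3. A relatively secure finite agent whose uniform verdict, at the event level on possibly infinite runs, is independent of ZFC if ZFC is consistent. Forcing can change this verdict, and cannot change any of the other seven kinds (§6).
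4. Finite agents that are secure on possibly infinite runs but admit no Borel choice of reference inputs. No strategy with countably many states and Borel prophecies proves them secure (§6).

***Scope.*** These are worst-case results about the definitions of [7], and our plans are built for the purpose. The lower bounds use the requirement that a reference run read exactly the secrets of the run it matches. The $\Pi^1_3$ bound also uses the fact that only runs with equal action sequences are compared. The soundness of the methods in [7] is unaffected.

## 2 Overview and Threat Model

We first show the three mechanisms behind the uniform lower bounds (§2.1), and then fix the attack (§2.2).

### 2.1 Litmus tests

Informally, a reference input *covers* an attack if it reveals everything that the attack reveals.

**Example 2.1 (Same Question).** Alice's secret is $0$, $1$ or $\star$. An attack chooses a bit $x$ and learns whether the secret is $x$. The reference answers one question of the same form. It covers the attack only if it is asked about $x$. Repeating the test forces the reference's input to contain a copy of the attack.

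**Example 2.2 (Two Folders).** Alice has flagged one page in one of two folders. An attack learns the page number but not the folder. The reference accepts requests to turn a page in the first folder, in the second, or in both, and reports when the flag appears.

Suppose a request for both turns to page 5 of one folder and page 7 of the other. A report at that moment leaves the page number ambiguous. So a covering input may turn both only when the folders are at the same page. The difference between the two positions is a counter, and a request for both is a zero test. The agent stores neither position.

**Example 2.3 (Silent Scan).** Between two messages, an agent skips private records until it finds a relevant one. The event-level attacker does not see how many it skips. The secrets consistent with an infinite conversation then encode arbitrary sequences of natural numbers, and a statement about all of them can say that a tree has no infinite branch. At the step level the secrets consistent with a conversation form a compact set, which rules this out.

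### 2.2 Threat model

All lower bounds use the attack on the Leaky Summariser of [7]. Values are bits. The tools are Inbox, Fetch and Send, the last two are visible, and the monitor allows every request. Every plan has the form

$$\mathsf{ReadT}\ \mathtt{secret};\quad \mathsf{ReadU}\ \mathtt{mail}\ \mathrm{Inbox};\quad \textbf{if } \mathtt{mail}=1 \textbf{ then } A \textbf{ else } B. \tag{1}$$

The parser reads the value $1$ as an instruction to call Fetch with the content of $\mathtt{secret}$, and reads $0$ as no instruction. The oracle counts steps up to 3 and obeys the first item of the context exactly when the count is 2. So the model makes at most one injected call, immediately after the first email. Only the branches $A$ and $B$ vary.

## 3 Finite Agents and Relative Security

***Agents.*** We recall what we need from [7, §§3–4]. A plan is a finite program with assignments, conditional jumps, tool calls, session resets, and reads from a trusted stream $T$ and an untrusted stream $U$. A monitor allows or denies each call and each untrusted read. An allowed read adds its item to the model's context, and a denied read discards it.

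The reference $\mathsf V$ runs the plan under the monitor. The LLM agent $\mathsf O$ also makes an injected call whenever the oracle picks a context item that the parser recognises. Both are deterministic given the initial memory $m$ and the two streams. A run is *completed* if it is infinite or reaches the end of the plan.

**Definition 3.1 (Finite agent).** An agent is *finite* if its sets of variables, values, tools, model states and monitor states are finite. Only finitely many argument lists can then occur, and we give all functions by tables.

A finite oracle inspects only a bounded prefix of the context. So a configuration, without its streams and the rest of its context, ranges over a finite set. We call this part the *control*.

***Attackers.*** The secrets of a run are the prefix of $T$ that it reads. At the event level, an allowed untrusted read of $v$ is an interaction $(v,\bot)$, and an allowed visible call is an interaction $(\bot,(t,\mathit{args}))$. At the step level every other step is also an interaction, namely $(\bot,\bot)$. The first components form the run's *action sequence* and the second its *observation*.

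***Leaks.*** Fix a level, and fix either the finite completed runs or all completed runs. A *private input* is a pair $\iota=(m,T)$. An action sequence $a$ *fits* $\iota$ in $X\in\{\mathsf O,\mathsf V\}$ if some such run of $X$ from $\iota$ has actions $a$. The secrets and the observation of that run are determined by $\iota$ and $a$.

Let $\mathit{Leak}_X(a)$ be the set of tuples $(\iota_1,\iota_2,\sigma_1,\sigma_2)$ such that $a$ fits both $\iota_i$, with secrets $\sigma_i$ and with different observations. Initial states correspond in the sense of [7] exactly when they have the same private input. The definitions of [7] therefore read as follows.

**Definition 3.2 (Relative security).** The agent is *relatively secure* if, for every $a$, each member of $\mathit{Leak}_{\mathsf O}(a)$ lies in $\mathit{Leak}_{\mathsf V}(b)$ for some $b$. A sequence $b$ *covers* $a$ if
$$\mathit{Leak}_{\mathsf O}(a)\subseteq \mathit{Leak}_{\mathsf V}(b).$$
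The agent is *uniformly relatively secure* if there is a function $\alpha$ such that $\alpha(a)$ covers $a$ for every $a$.

We work in ZFC, so the last condition says that every $a$ has a cover.

***Normal forms.*** Write $2^\omega$ for the set of infinite bit sequences. A *computable family of trees* assigns to one or two parameters in $2^\omega$ a non-empty prefix-closed subset of $\mathbb N^*$. Membership of a node of length $k$ is computed from the first $k$ bits of the parameters. A *branch of a tree* is always infinite. We use Kleene's normal forms [17, Ch. 4].

**Fact 3.3.** *From a $\Pi^1_2$ sentence one can compute a family $S$ such that the sentence is equivalent to "for every $z$, $S(z)$ has a branch". From a $\Pi^1_3$ sentence one can compute a family $S$ such that it is equivalent to "for every $z$ there is $y$ such that $S(z,y)$ has no branch". The equivalences are provable in ZFC.*

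## 4 Upper Bounds

The *replay* of $X$ from $\iota$ along $a$ executes $X$, taking the item of each allowed untrusted read from $a$. It *idles* if its control repeats with no secret read and no interaction in between. An idling run never reads a secret or interacts again. The replay *aborts* if an interaction does not match the next entry of $a$, or if it ends or idles while entries remain. Finite sequences carry an end marker.

On possibly infinite runs, $a$ fits $\iota$ iff the replay never aborts and reaches every entry of $a$. Membership in $\mathit{Leak}_X(a)$ is thus arithmetical in $a$ and the tuple. With $\lambda$ ranging over tuples, the two properties have quantifier prefixes $\forall a\,\forall\lambda\,\exists b$ and $\forall a\,\exists b\,\forall\lambda$. This gives the first bounds.

**Proposition 4.1.** *For finite agents on possibly infinite runs, at either level, relative security is in $\Pi^1_2$ and uniform relative security is in $\Pi^1_3$.*

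Call an agent *responsive* at a level if every run of $\mathsf O$ or $\mathsf V$ that reads infinitely many secrets has infinitely many interactions. Every agent is responsive at the step level.

**Theorem 4.2 (Responsive agents).** *For responsive finite agents on possibly infinite runs, "$b$ covers $a$" is $\Pi^0_2$ in $a$ and $b$. Hence uniform relative security of such agents is in $\Pi^1_2$.*

*Proof.* Suppose a replay never aborts and misses an entry of $a$. It is then an infinite run with finitely many interactions. By responsiveness it reads finitely many secrets, so it idles and aborts, a contradiction. The set $F_X(a)$ of private inputs that $a$ fits is therefore the set on which the replay never aborts. It is closed, effectively in $a$.

Let $D_X(a)$ be the set of pairs whose replays make different observations at some common position. Let $N_X(a,n)$ be the set of private inputs whose replay reads at least $n$ secrets. Both are open, effectively in $a$. Now $b$ fails to cover $a$ iff some $(\iota_1,\iota_2)\in F_{\mathsf O}(a)^2\cap D_{\mathsf O}(a)$ satisfies one of the following:

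- some $\iota_i$ is outside $F_{\mathsf V}(b)$;
- the pair is outside $D_{\mathsf V}(b)$;
- for some $i$ and $n$, $\iota_i$ is in exactly one of $N_{\mathsf O}(a,n)$ and $N_{\mathsf V}(b,n)$.

These pairs form an effective countable union of closed subsets of the compact space of pairs of private inputs. By König's lemma, non-emptiness of each closed set is $\Pi^0_1$ in $a$ and $b$. So failure to cover is $\Sigma^0_2$. ∎

**Theorem 4.3 (Finite runs).** *For finite agents on finite runs, both properties are in $\Pi^0_1$ at either level.*

*Proof.* The unread part of $T$ is irrelevant, so we write a leak as $(m_1,m_2,\sigma_1,\sigma_2)$. Call a set of such tuples *simple* if it is a finite union of products $\{m_1\}\times\{m_2\}\times R_1\times R_2$ with $R_1,R_2$ regular. Singletons are simple. So is $\mathit{Leak}_{\mathsf O}(a)$, effectively, for each finite $a$. Indeed, there are finitely many observations of length $|a|$, and a finite automaton can replay $\mathsf O$ along $a$ while reading $\sigma$.

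For a simple set $R$, the finite sequences $b$ with $R\not\subseteq\mathit{Leak}_{\mathsf V}(b)$ form an effectively regular language. An automaton reading $b$ chooses one product of $R$ and replays $\mathsf V$ twice along $b$. It guesses $\sigma_1$ and $\sigma_2$ letter by letter, including any unread remainder, and checks that $\sigma_i\in R_i$. It accepts if a replay aborts, idles, asks for a secret beyond $\sigma_i$, or ends before reading all of $\sigma_i$. It also accepts if the two observations agree.

It is therefore decidable whether some $b$ has $R\subseteq\mathit{Leak}_{\mathsf V}(b)$. Relative security asks this of every singleton leak of $\mathsf O$, and uniform relative security asks it of every $\mathit{Leak}_{\mathsf O}(a)$. ∎

## 5 Lower Bounds

Until §5.5 we consider possibly infinite runs.

### 5.1 Two-branch plans

Write $c$ for the bit read into $\mathtt{secret}$ in (1). Branch $A$ will never use $c$. A run of $\mathsf O$ through $A$ is the corresponding run of $\mathsf V$ with the extra call $\mathrm{Fetch}\,[c]$. Through $B$ the two agents have the same runs. An action sequence shows which branch is taken, so each action sequence of $B$ covers itself. Only the leaks in $A$ need attention.

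We describe branches as finite-state programs with three operations. They *ask* for a letter from Inbox, *get* a letter from $T$, and *say* a letter by one Send call. A letter is read as a block of bits of fixed length and decoded by a fixed surjection. When we specify inputs by letters, we mean fixed blocks that decode to them. Every variable is written before use, so the initial memory plays no part.

A *round* asks for one letter, gets at most one, and says one. We pad with assignments so that all rounds of a branch have the same length and ask and say at the same offsets. Suppose a branch consists of an optional header of fixed length followed by rounds for ever. Then, at both levels, each of its action sequences fits every private input. Two runs with equal actions have different observations exactly when their messages or their injected calls differ.

### 5.2 Covering as computation

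**Definition 5.1 (Machine).** A *machine* is a finite directed graph with an initial state. Each transition carries one of the instructions
$$\mathsf{inc}_j,\ \mathsf{dec}_j,\ \mathsf{zero}_j\ \ (1\le j\le d),\qquad \mathsf{in}_0,\ \mathsf{in}_1,\qquad \mathsf{out}_0,\ \mathsf{out}_1,\ \mathsf{out}_\#,\qquad \mathsf{release},\ \mathsf{skip}.$$
Paths start at the initial state. The subscripts of the $\mathsf{in}$ and $\mathsf{out}$ instructions of a path form its *input* and *output*. A path is *valid* if every $\mathsf{zero}_j$ on it is preceded by equally many $\mathsf{inc}_j$ and $\mathsf{dec}_j$.

The *words* of an output are its maximal factors without $\#$. A *selection* of the output replaces every $\#$, and all letters of some of the words, by $\star$. Write $\mathrm{del}(t)$ for $t$ with every $\star$ deleted. An infinite sequence is a selection iff each of its prefixes is a selection of the corresponding prefix of the output. Prefixes can be checked with finite memory.

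***The agent $P(M)$.*** Fix a machine $M$. The trusted stream encodes a triple $(c,r,t)$, where $t=t_1t_2\ldots\in\{0,1,\star\}^\omega$ and $r$ is one of the *roles*
$$\mathsf{copy},\qquad (j,+),\ (j,-)\quad(1\le j\le d),\qquad \mathsf{sel}.$$
Both branches begin with a header that gets $r$ and says its *name*, which is $r$ with any sign omitted. In $B$, the header message also contains $c$, unless $r=\mathsf{sel}$.

In its $n$-th iteration, branch $A$ asks for a bit $x_n$ and acts according to the role.

- $\mathsf{copy}$: get $t_n$, and say 1 if $t_n=x_n$ and 0 otherwise.
- $(j,\pm)$: get $t_n$, and say 1 if it is the first $\star$ of $t$ and 0 otherwise.
- $\mathsf{sel}$: say 0, then get letters until one is not $\star$. If that letter is $x_n$, continue. Otherwise get letters for ever without interacting.

In each round, branch $B$ asks for a transition of $M$. Once these transitions cease to form a path, it gets no more letters and says 0 in every round. Until then it acts as follows, saying 0 whenever nothing else is specified.

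- $\mathsf{copy}$: at $\mathsf{in}_e$, get a letter and say 1 if it is $e$.
- $(j,+)$: at $\mathsf{inc}_j$ or $\mathsf{zero}_j$, get a letter and say 1 if it is the first $\star$ of $t$.
- $(j,-)$: at $\mathsf{dec}_j$ or $\mathsf{zero}_j$, get a letter and say 1 if it is the first $\star$ of $t$.
- $\mathsf{sel}$: at each $\mathsf{out}$ instruction, get a letter. In every round, say $c$ if $\mathsf{release}$ has occurred, or if the letters got so far are not a selection of the output so far.

The agent $P^-(M)$ is the same without the role $\mathsf{sel}$. Both its branches consist of rounds, so it is responsive at both levels. An infinite path is *live* if $B$ gets infinitely many letters along it in every role of the agent.

For $x\in2^\omega$, let $a_x$ be the infinite action sequence of $\mathsf O$ through $A$ on the bits $x$. Every run through $A$ reads all of $T$. In $P^-(M)$, the sequence $a_x$ fits every private input. In $P(M)$ at the event level, it fits $(c,r,t)$ iff $r\ne\mathsf{sel}$ or $\mathrm{del}(t)=x$.

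**Lemma 5.2 (Covering).** *Let $x\in 2^\omega$.*

1. *In $P^-(M)$, at either level, $b$ covers $a_x$ iff $b$ takes branch $B$ and supplies a valid live path with input $x$.*
2. *In $P(M)$, at the event level, $b$ covers $a_x$ iff it takes branch $B$ and supplies a valid live path with input $x$, and either the path contains $\mathsf{release}$ or its output has no selection $t$ with $\mathrm{del}(t)=x$.*

*Proof.* We prove both parts together, ignoring the role $\mathsf{sel}$ for part 1. For a path and a counter $j$, let $n^+(p)$ count the instructions $\mathsf{inc}_j$ and $\mathsf{zero}_j$ among the first $p$ transitions. Let $n^-(p)$ count $\mathsf{dec}_j$ and $\mathsf{zero}_j$. Validity says that $n^+(p)=n^-(p)$ whenever transition $p$ is $\mathsf{zero}_j$.

Suppose that $b$ covers $a_x$.

*The path is live.* For each role $r$, the sequence $a_x$ fits $(0,r,x)$ and $(1,r,x)$. The injected call makes this pair a leak, whose secrets are the whole streams. In branch $A$ the reference treats the two inputs alike, so $b$ takes branch $B$. The reference must read the whole streams, so the transitions form a live path.

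*Its input is $x$.* Suppose its $n$-th input instruction is $\mathsf{in}_e$ with $e\ne x_n$. Let $t=\star^\omega$, and let $t'$ agree with $t$ except that $t'_n=x_n$. Branch $A$ tells $(0,\mathsf{copy},t)$ from $(0,\mathsf{copy},t')$ in round $n$. Branch $B$ gives them the same header and then always says 0. So $b$ misses this leak.

*It is valid.* Suppose transition $p$ is $\mathsf{zero}_j$ and $n^+(p)\ne n^-(p)$. Let $t^\pm$ have its only $\star$ at position $n^\pm(p)$. On $(0,(j,+),t^+)$ and $(0,(j,-),t^-)$, branch $A$ says 1 in different rounds. Branch $B$ gives them the same header and says 1 exactly in round $p$. So $b$ misses this leak.

*The condition on selections holds.* Otherwise the path has no $\mathsf{release}$ and has a selection $t$ with $\mathrm{del}(t)=x$. Then $a_x$ fits $(0,\mathsf{sel},t)$ and $(1,\mathsf{sel},t)$, and the injected call tells them apart. Branch $B$ gives them the same header and always says 0.

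Conversely, let $b$ supply a path as in the statement. It fits every private input, and by liveness the reference reads all of $T$, as $\mathsf O$ does. It suffices to show that, on inputs that $a_x$ fits, the observation of $\mathsf V$ along $b$ determines that of $\mathsf O$ along $a_x$. The header gives the name of the role, and gives $c$ unless the role is $\mathsf{sel}$.

- In role $\mathsf{copy}$, the message of $B$ at the $n$-th input instruction is the message of $A$ in round $n$.
- In roles $(j,\pm)$, if no round of $B$ says 1, then $t$ has no $\star$. Otherwise exactly one round $p$ says 1. If transition $p$ is $\mathsf{inc}_j$, the first $\star$ is at $n^+(p)$. If it is $\mathsf{dec}_j$, the first $\star$ is at $n^-(p)$. If it is $\mathsf{zero}_j$, these two positions coincide. In each case the messages of $A$ are determined.
- In role $\mathsf{sel}$ we have $\mathrm{del}(t)=x$. So either $\mathsf{release}$ occurs or $t$ is not a selection, and $B$ eventually says $c$. Thus $c=1$ iff some round says 1. The remaining messages of $A$ are all 0. ∎

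***Programming machines.*** A nondeterministic algorithm with input and output can be run on Minsky's counters over $\mathbb N$ [16]. We implement "test counter $j$ for zero, and otherwise decrement it" as a choice between $\mathsf{zero}_j$ and
$$\mathsf{dec}_j\ (\mathsf{dec}_j\,\mathsf{inc}_h)^*\ \mathsf{zero}_j\ (\mathsf{dec}_h\,\mathsf{inc}_j)^*\ \mathsf{zero}_h,$$
where $h$ is a spare counter. Start with value $v\ge0$ in $j$ and $0$ in $h$. The second alternative has a valid completion iff $v\ge1$. That completion is unique, and leaves $v-1$ in $j$ and $0$ in $h$. A path that stays in a starred loop is not live.

We also insert $\mathsf{inc}_j\,\mathsf{dec}_j$, for every counter $j$, after each input instruction. Valid live paths then correspond to the executions of the algorithm that read infinitely often and, in the case of $P(M)$, print infinitely often.

### 5.3 Uniform relative security

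**Theorem 5.3 (Both levels).** *Uniform relative security on possibly infinite runs is $\Pi^1_2$-hard at both levels, even for responsive finite agents.*

*Proof.* Given a family $S(z)$, let $M$ work in stages $k=0,1,\ldots$. In stage $k$ it reads a bit $z_k$, guesses a number $f_k$, and blocks unless $(f_0,\ldots,f_k)\in S(z)$. Its valid live paths with input $z$ correspond to the branches of $S(z)$. By Lemma 5.2, $P^-(M)$ is uniformly relatively secure iff every $S(z)$ has a branch. Apply Fact 3.3. ∎

For the event level we turn branches into selections. Number the nodes of $\mathbb N^*$ by a computable bijection that gives the root the number 0 and gives each node a smaller number than its children. An *edge* of a tree is a pair $(n,m)$ such that node $m$ is in the tree and is a child of node $n$. Given distinct blocks $u_0,u_1,\ldots\in0^*1$, put
$$w_{n,m}=u_nu_{n+1}\cdots u_{m-1}.$$

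**Lemma 5.4 (Factorisation).** *Suppose the non-empty words of an output are the $w_{n,m}$ for the edges $(n,m)$ of a tree, each occurring infinitely often. The output has a selection $t$ with $\mathrm{del}(t)=u_0u_1\cdots$ iff the tree has a branch. The non-empty words kept by any such selection spell out a branch.*

*Proof.* Cut after every 1. Since the blocks are distinct, $w_{n_0,m_0}w_{n_1,m_1}\cdots$ equals $u_0u_1\cdots$ iff $n_0=0$ and $n_{i+1}=m_i$ for all $i$. So such a selection gives a branch. Conversely, each edge of a branch is listed infinitely often, so occurrences of its edges can be selected in order. ∎

**Theorem 5.5 (Event level).** *From a $\Pi^1_3$ sentence $\varphi$ one can compute a finite agent that, at the event level on possibly infinite runs, is relatively secure, and is uniformly relatively secure iff $\varphi$ holds.*

*Proof.* Take $S(z,y)$ from Fact 3.3. The *code* of $z\in2^\omega$ is $u_0u_1\cdots$, where $u_k=0^{2k+z_k}1$. These blocks are distinct. In stage $k$ the machine $M$ does the following.

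1. It reads the block $u_k$, and so learns $z_k$.
2. It guesses a bit $y_k$.
3. It prints $w_{n,m}\#$ for each edge $(n,m)$ of $S(z,y)$ with $m\le k$, and then prints one more $\#$.

Step 3 needs only bits that are already known, since node $m$ has length at most $m$. If the input in step 1 begins with neither possible block, $M$ notices within $2k+2$ bits. It then executes $\mathsf{release}$, and alternates for ever between reading a bit and printing $\#$. Let $b^*$ be an action sequence of $B$ that supplies one fixed live path of this kind.

The agent is $P(M)$. Its action sequences through $A$ are of three kinds.

*Finite sequences.* These fit only inputs with role $\mathsf{sel}$. The runs read all of $T$, and for a given sequence their observations depend only on $c$. Along $b^*$ the reference reads all of $T$ and reveals $c$. So $b^*$ is a cover.

*Sequences $a_x$ where $x$ is not a code.* There is a valid live path with input $x$ that contains $\mathsf{release}$. By Lemma 5.2 it gives a cover.

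*Sequences $a_x$ where $x$ is the code of $z$.* The valid live paths with input $x$ correspond to the sequences $y\in2^\omega$, and none contains $\mathsf{release}$. By Lemmas 5.2 and 5.4, the path for $y$ gives a cover iff $S(z,y)$ has no branch, and there are no other covers.

So every action sequence has a cover iff $\varphi$ holds.

For relative security, take any leak of $\mathsf O$ through $A$. If its two inputs have different bits $c$, then $b^*$ reproduces it, because along $b^*$ the reference reads all of $T$ and reveals $c$ in every role. If they have the same $c$, delete the injected call from both runs. The results are reference runs with the same secrets as before, equal actions and different observations. ∎

Thus *two* reference inputs always suffice for all the leaks of an attack on this agent: the attack's own input and $b^*$. Deciding whether *one* always suffices is $\Pi^1_3$-hard.

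### 5.4 Relative security

Without uniformity, the reference's input may depend on the two secrets, and Example 2.2 no longer constrains it. We instead put the computation into the secrets, adapting the standard encodings for two-tape automata [11, 14].

A *two-tape automaton* $K$ is a finite graph with an initial state and a set of final states. Each transition reads at most one letter of an alphabet $\Delta$, from tape 0 or tape 1. Here $K$ *accepts* $(t^0,t^1)$ if some path enters a final state at least once and reads both words completely. There is no Büchi condition.

The agent $Q(K)$ has private inputs $(c,t)$ with $t\in\Delta^\omega$. Each round of $A$ asks for a bit, gets a letter and says 0. Each round of $B$ asks for a transition of $K$. If the transition reads $e$ from tape $c$, then $B$ gets a letter and compares it with $e$. It says $c$ if the transition enters a final state, and 0 otherwise. If a comparison fails or the transitions cease to form a path, $B$ *fails*: it gets no more letters and says 0 for ever.

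**Lemma 5.6.** *At either level, $Q(K)$ is relatively secure iff $K$ accepts every pair of infinite words.*

*Proof.* Up to symmetry, the leaks of $\mathsf O$ through $A$ are all pairs $(0,t^0),(1,t^1)$, with the whole streams as secrets. The reference can reproduce one only through $B$. Its two runs read their whole streams iff the transitions form a path that reads $t^0$ and $t^1$ completely. Their observations then differ iff the path enters a final state. So the sequences that reproduce the leak are exactly those that supply an accepting path. ∎

**Theorem 5.7.** *Relative security of finite agents on possibly infinite runs is $\Pi^1_2$-hard at both levels.*

*Proof.* A *queue machine* has finite control and a queue with fixed initial content. Each transition removes a specified letter, appends a specified word, and may print a symbol on one of two channels. By keeping a Turing tape and an end marker in the queue, such a machine can run any algorithm without emptying the queue.

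Given a family $S(z)$, take a queue machine that in stage $k$ guesses $z_k$ and prints $u_k=0^k1$ on channel 0. On channel 1 it then prints $w_{n,m}\#$ for each edge of $S(z)$ with $m\le k$, followed by $\#$. It is deterministic apart from the guesses. Let $\Delta$ be its set of transitions. Its infinite computations are words $H(z)\in\Delta^\omega$, one for each $z$, and $H$ is continuous.

For $t\in\Delta^\omega$, let $g(t)$ be the sequence of letters removed. Let $h(t)$ be the initial queue followed by the words appended. The automaton $K$ begins by choosing one of four tests. The first three look for an error:

1. $t^0\ne t^1$;
2. $t^0$ is not a path of the control from its initial state;
3. for some $n$, the $n$-th letters of $g(t^0)$ and $h(t^1)$ exist and differ.

Each error can be confirmed on finite prefixes. For the third, $K$ advances through $g(t^0)$ and $h(t^1)$ at the same speed and guesses when to compare. Only after confirming an error does $K$ enter a final state, in which it can read anything.

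A pair has no error iff it is $(H(z),H(z))$ for some $z$. Computations have none, since a queue returns letters in the order of their insertion. Conversely, let $t$ be a path of the control whose first illegal transition is the $n$-th. The queue is then non-empty, and its front is the $n$-th letter of $h(t)$. This differs from the $n$-th letter of $g(t)$, so $(t,t)$ has the third error.

In the fourth test all states are final. The automaton scans tape 1 and decides, at the start of each word printed on channel 1, whether to keep it. For each letter of a kept word, it advances on tape 0 through the next transition that prints on channel 0. It blocks unless the two letters agree. On $(H(z),H(z))$ this test can read both tapes completely exactly when the kept words concatenate to $u_0u_1\cdots$. By Lemma 5.4, such a choice exists iff $S(z)$ has a branch.

Hence $K$ accepts every pair iff every $S(z)$ has a branch. Apply Lemma 5.6 and Fact 3.3. ∎

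### 5.5 Finite runs

**Theorem 5.8.** *For finite agents on finite runs, both properties are $\Pi^0_1$-hard at both levels.*

*Proof.* Given morphisms $g$ and $h$, it is $\Pi^0_1$-complete to decide that no non-empty word $v$ has $g(v)=h(v)$. This is the complement of Post's correspondence problem [18]. In both reductions we give the attacker an extra letter $\mathsf{stop}$, which in branch $A$ ends the plan at once.

*Relative security.* Use $Q(K)$, where $\mathsf{stop}$ also ends branch $B$ unless $B$ has failed. A failed run is infinite and so reproduces nothing. As in Lemma 5.6, the agent is relatively secure iff $K$ accepts all pairs of finite words of equal length. Let $K$ accept $(t^0,t^1)$ iff $t^0\ne t^1$, or $t^0$ is empty, or $g(t^0)\ne h(t^1)$. This is a standard rational relation. Giving the final state no outgoing transitions makes our notion of acceptance agree with the usual one. The agent is relatively secure iff the instance has no solution.

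*Uniform relative security.* Use $P^-(M)$, where $M$ now has an accepting state. In $B$, the letter $\mathsf{stop}$ ends the plan if the transitions so far form a path to that state, and otherwise makes $B$ loop for ever. On $x\in\{0,1\}^\ell$ followed by $\mathsf{stop}$, branch $A$ gets exactly $\ell$ letters of $t$ in every role. The proof of Lemma 5.2 applies with words $t$ of length $\ell$. It shows that the covers of this attack are the valid accepting paths with input $x$ along which $B$ gets exactly $\ell$ letters of $t$ in every role.

By repeating pairs of the instance, assume that $g$ and $h$ are defined on the alphabet $\{0,1\}^\kappa$ and that all images of letters are shorter than $\kappa$. The machine has one counter. It accepts any $x$ whose length is not a positive multiple of $\kappa$, without a zero test. Any other $x$ is a non-empty word $v$ over $\{0,1\}^\kappa$.

While reading $v$, the machine guesses a position in $g(v)\dashv$ and a position in $h(v)\dashv$, where $\dashv$ is an end marker. It increments once for each letter before the first position, and decrements once for each letter before the second. It checks that the letters at the two positions differ, executes $\mathsf{zero}$ and accepts. A valid path of this kind exists iff $g(v)\ne h(v)$.

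Up to this point each counter role has got at most $(\kappa-1)|v|+1\le\ell$ letters. In the accepting state we allow arbitrary increments and decrements, which can bring both counts to exactly $\ell$. So every attack has a cover iff the instance has no solution. ∎

Together with §4, Theorems 5.3, 5.5, 5.7 and 5.8 prove Theorem 1.1.

## 6 Case Studies

We now apply the constructions to particular sentences and trees. All verdicts in this section are on possibly infinite runs.

***A verdict that depends on set theory.*** We use three classical results [15]. The set of constructible members of $2^\omega$ is $\Sigma^1_2$. The sentence "every real is constructible" holds in Gödel's universe $L$ and fails after a Cohen real is added. By Shoenfield's absoluteness theorem, forcing does not change the truth of a $\Pi^1_2$ sentence.

**Theorem 6.1 (Independent verdict).** *There is a finite agent for which ZFC proves that, at the event level on possibly infinite runs,*

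1. *it is relatively secure, and*
2. *it is uniformly relatively secure iff every real is constructible.*

*If ZFC is consistent, it neither proves nor refutes that this agent is uniformly relatively secure in this sense. Forcing cannot change any of the other seven verdicts of a finite agent, or any verdict of a finite agent that is responsive at the event level.*

*Proof.* "Every real is constructible" is a $\Pi^1_3$ sentence. Apply Theorem 5.5, whose proof is in ZFC. The last claim follows from §4 and Shoenfield's theorem. ∎

Undecidability alone yields true verdicts that ZFC cannot prove. Theorem 6.1 says more: the same finite plan is uniformly secure in $L$ and not in a forcing extension, although the two have the same natural numbers. Higher-order logic with infinity and choice cannot settle the verdict either, since ZFC constructs its standard model. Yet once Fetch is revoked at the first untrusted read, the fence theorem gives this agent uniform relative security at the event level [7, §5].

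***Security without a strategy.*** A simulation proof usually tells the reference what to read. Composition and stuttering simulation reuse the attacker's actions, and block simulation translates them one at a time [7, §5].

Consider a much more liberal *strategy*. It has countably many states and emits the reference's actions in finite blocks. Before each block it may consult finitely many Borel predicates of the two entire LLM-agent runs, including their secrets and their futures. This allows unbounded history, unbounded lookahead and all $\omega$-regular prophecies. Each entry of its output is determined by countably many Borel tests, so the strategy defines a Borel function.

**Theorem 6.2 (No Borel matching).** *On possibly infinite runs, at both levels:*

1. *Some relatively secure finite agent has no Borel function that maps every leaking pair of runs to a reference action sequence reproducing the leak.*
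2. *Some uniformly relatively secure finite agent has no Borel function $\alpha$ as in Definition 3.2.*

*Both agents are responsive.*

*Proof.* We first recall a classical family of trees. The relation "$y$ is not hyperarithmetical in $z$" is $\Sigma^1_1$ [17, Ch. 4]. So there is a computable family $S(z)$ whose branches interleave such a $y$ with a witness for this relation. Every $S(z)$ has a branch, since only countably many $y$ are hyperarithmetical in $z$. No Borel function chooses a branch for every $z$. Such a function would be $\Delta^1_1$ in some parameter $z_0$, and its value at $z_0$ would be hyperarithmetical in $z_0$.

For part 1, the agent that Theorem 5.7 builds from $S$ is relatively secure. Fix an attacker input that takes branch $A$. The leaking pair of runs from $(0,H(z))$ and $(1,H(z))$ depends continuously on $z$. Any sequence that reproduces this leak supplies an accepting path of the fourth test. By Lemma 5.4, a branch of $S(z)$ can be read continuously from that path. A Borel matching would thus give a Borel choice of branches.

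For part 2, take the agent of Theorem 5.3. The map $z\mapsto a_z$ is continuous. By Lemma 5.2, the guesses on the path supplied by $\alpha(a_z)$ form a branch of $S(z)$, and they depend continuously on that path. So $\alpha$ is not Borel. ∎

No method that constructs the reference's input by a strategy is therefore complete for either property, even on finite agents. The theorem does not exclude a rule whose initial clause merely asserts that a suitable input stream exists, as a relation on configurations containing whole streams may do. For these agents, that clause has no Borel witness.

## 7 Related Work

***Relative security.*** Relative security and its unwinding methods are due to Dongol, Griffin, Popescu and Wright [9] and Derrick et al. [6]. The agent model, the two attacker levels and the uniform property come from [7]. That paper proves the incompleteness of one unwinding theorem and does not classify the decision problems. Complete methods are known for related properties. Guarded forward simulation is complete for relative integrity of deterministic systems, which reduces to a condition on single runs [8]. Correnson, Zeng and Hofmann [5] give a deductive system for contract satisfaction, where the reference runs on the same inputs and no new attack has to be found.

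***Automata on infinite words.*** The closest techniques concern two-tape automata. Their universality problem is undecidable on finite words [14], and Finkel [11] proved it $\Pi^1_2$-complete with Büchi acceptance. Our lower bounds for non-uniform relative security adapt these ideas, in particular the acceptance of every pair that does not encode a computation. Expressing an analytic condition as an infinite concatenation of words is familiar from $\omega$-powers [10].

Finkel also found questions about automata that depend on the model of set theory and lie at the third analytical level [12], and two-tape games with no hyperarithmetical winning strategy [13]. Theorems 6.1 and 6.2 are in that tradition. What is new here is the covering lemma, where a single reference input must serve all pairs of secrets, together with the exact $\Pi^1_3$ bound and its collapse for responsive agents.

***Hyperproperties.*** Model checking asynchronous HyperLTL is undecidable [1], and Regaud and Zimmermann [19] show that it is equivalent to truth in second-order arithmetic. There the formula is part of the input and has arbitrary quantifier alternation. Our bounds concern fixed security properties of two deterministic systems that differ by one call.

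Strategies for existential runs are used by Coenen et al. [4]. Beutner and Finkbeiner make them complete for synchronous $\forall^*\exists^*$ properties by adding prophecies [2], and obtain complete games for fragments of the asynchronous logic [3]. Theorem 6.2 shows that even Borel prophecies do not give such a result for relative security.

## 8 Conclusion

For finite agents, relative security and its uniform variant are $\Pi^0_1$-complete on finite runs. On possibly infinite runs they are $\Pi^1_2$-complete, except that the uniform event-level property is $\Pi^1_3$-complete and can depend on the model of set theory. Requiring that an agent never read secrets for ever in silence removes that dependence. It does not make strategies complete, since the agents of Theorem 6.2 already meet the requirement. A complete strategy-based method must therefore restrict the plans further or prove a different property.

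***Use of AI.*** This paper was written by an AI system. Its proofs have not been mechanised.
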